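# Beta Probabilistic Databases: A Normalization Approach to Belief Updating

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Beta probabilistic databases (B-PDBs) attach a Beta-distributed parameter to each tuple. The main theorem of Meneghetti, Kennedy and Gatterbauer states that, once a query answer is observed, the posterior of each parameter is a mixture of two Beta densities, weighted by the conditional probabilities of the tuple. We prove this theorem in a few lines, using one independence step and the fact that a density integrates to 1. The proof needs no sum over possible worlds, no Gamma-function identity, no conditional-independence lemma and no conjugacy theorem. We also show that (i) the same argument covers Dirichlet priors, and (ii) the hardness of computing the weights follows from one oracle call instead of $n-1$.

## 1. INTRODUCTION

A query answer rarely reveals which tuples produced it. A database that learns from answers must therefore revise its beliefs about tuples it has not observed. B-PDBs [5] do so through a closed formula for the posterior of each tuple's parameter. That formula, Theorem 1 of [5], underlies both their belief-update and their parameter-learning algorithms.

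**Example 1 (Running example)** *A table of alarms holds two uncertain tuples, $x_1$ and $x_2$, whose parameters have uniform priors. We learn that the table is not empty, that is, $\varphi=x_1\vee x_2$ holds. What should we now believe about $\theta_1$?*

The proof in [5] expands the joint posterior over all possible worlds, evaluates the normalizing constant of each term, and integrates out $n-1$ parameters. Shorter arguments are available from Bayesian statistics, and we review them in Section 5.

Our approach is to postpone all conditioning to the last step. On the event $x_i\wedge\varphi$, the distribution of $\theta_i$ is a constant multiple of a Beta distribution. That constant must be the probability of the event, so it never has to be computed.

Our contributions include:

1. **The posterior formula.** We give a short, self-contained proof of Theorem 1 of [5], for every Boolean formula and all positive real hyper-parameters (Section 3).
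2. **The cost of the weights.** We reprove Theorem 2 of [5] with a single oracle call, and show that hardness holds for each fixed non-hierarchical self-join-free query (Section 4).

## 2. BACKGROUND

### 2.1 Beta Probabilistic Databases

For $a,b>0$, the Beta density on $(0,1)$ is

$$\mathcal{B}e(a,b)(t)=t^{a-1}(1-t)^{b-1}/B(a,b),$$

where $B(a,b)$ is the constant that makes it integrate to 1.

A B-PDB $\mathcal H$ with $n$ tuples consists of $n$ independent pairs $(\theta_i,x_i)$. The parameter $\theta_i$ has density $\mathcal{B}e(a_i,b_i)$. Given $\theta_i$, the Boolean variable $x_i$ ("tuple $i$ is present") is true with probability $\theta_i$. Thus, for every Borel set $A\subseteq[0,1]$,

$$\mathbb P[\theta_i\in A,\,x_i]=\int_A t\,\mathcal{B}e(a_i,b_i)\,dt,\qquad \mathbb P[\theta_i\in A,\,\overline{x_i}]=\int_A(1-t)\,\mathcal{B}e(a_i,b_i)\,dt. \tag{1}$$

All probabilities refer to $\mathcal H$, which we omit from the notation.

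### 2.2 Queries and Evidence

The *lineage* of a Boolean query is a formula over $x_1,\dots,x_n$ that holds exactly when the query does. *Evidence* is any Boolean formula $\varphi$ with $\mathbb P[\varphi]>0$, so negative answers are included. The *marginal posterior* $p[\theta_i\mid\varphi]$ is the density of $\theta_i$ conditioned on $\varphi$. Like any density, it is determined up to a null set.

A formula is *read-once* if no variable occurs in it twice. A conjunctive query is *self-join-free* if no relation name occurs in it twice. A Boolean conjunctive query is *non-hierarchical* if it has variables $X,Y$ and three atoms that contain, respectively, $X$ but not $Y$, both variables, and $Y$ but not $X$.

## 3. BELIEF UPDATING

### 3.1 Simple case: Beta priors

**Theorem 1** ([5], Theorem 1) *For every B-PDB, every evidence $\varphi$ and every tuple $x_i$,*

$$p[\theta_i\mid\varphi]=\mathbb P[x_i\mid\varphi]\cdot\mathcal{B}e(a_i+1,b_i)+\mathbb P[\overline{x_i}\mid\varphi]\cdot\mathcal{B}e(a_i,b_i+1).$$

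**Proof.** Let $\varphi^+$ be $\varphi$ with $x_i$ replaced by *true*. Then $x_i\wedge\varphi=x_i\wedge\varphi^+$. Since $\varphi^+$ mentions only other tuples, it is independent of $(\theta_i,x_i)$. By (1),

$$\mathbb P[\theta_i\in A,\,x_i,\,\varphi]=\mathbb P[\varphi^+]\int_A t\,\mathcal{B}e(a_i,b_i)\,dt=c\int_A\mathcal{B}e(a_i+1,b_i)\,dt,$$

where $c$ does not depend on $A$, because the factor $t$ just raises an exponent by one. Taking $A=[0,1]$ gives $c=\mathbb P[x_i\wedge\varphi]$.

The same argument, with *false* for *true* and the factor $1-t$ for $t$, gives

$$\mathbb P[\theta_i\in A,\,\overline{x_i},\,\varphi]=\mathbb P[\overline{x_i}\wedge\varphi]\int_A\mathcal{B}e(a_i,b_i+1)\,dt.$$

Add the two identities and divide by $\mathbb P[\varphi]$. □

The only probability we divide by is $\mathbb P[\varphi]$. Evidence that determines $x_i$ therefore needs no separate treatment: one of the two constants is simply zero. In particular, Beta-Bernoulli conjugacy is obtained as the special case $\varphi=x_i$ or $\varphi=\overline{x_i}$.

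**Example 1 (continued)** *Three equally likely worlds satisfy $x_1\vee x_2$, and two of them contain $x_1$. The posterior of $\theta_1$ is therefore $\frac23\mathcal{B}e(2,1)+\frac13\mathcal{B}e(1,2)$, which is the density $\frac23(1+t)$.*

### 3.2 General case

The journal version [6] also considers blocks of mutually exclusive tuples. Our argument applies to them unchanged, and it allows arbitrary correlations in the rest of the database. We write $\mathrm{Dir}(\alpha)$ for the density proportional to $\prod_v t_v^{\alpha_v-1}$ on the probability simplex, and $e_v$ for the $v$-th unit vector.

**Proposition 1** *Let $\theta\sim\mathrm{Dir}(\alpha)$, and let $x\in\{1,\dots,d\}$ satisfy $\mathbb P[x=v\mid\theta]=\theta_v$. Let $\rho$ be any random element independent of $(\theta,x)$. If $\varphi$ is an event determined by $(x,\rho)$ and $\mathbb P[\varphi]>0$, then*

$$p[\theta\mid\varphi]=\sum_{v=1}^d\mathbb P[x=v\mid\varphi]\cdot\mathrm{Dir}(\alpha+e_v).$$

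**Proof.** On $\{x=v\}$, the event $\varphi$ agrees with an event $\varphi^v$ determined by $\rho$ alone. Hence

$$\mathbb P[\theta\in A,\,x=v,\,\varphi]=\mathbb P[\varphi^v]\int_A t_v\,\mathrm{Dir}(\alpha)=c_v\int_A\mathrm{Dir}(\alpha+e_v).$$

Taking $A$ to be the whole simplex gives $c_v=\mathbb P[x=v,\varphi]$. Sum over $v$ and divide by $\mathbb P[\varphi]$. □

## 4. COMPUTING CONDITIONAL PROBABILITIES

To apply Theorem 1 one must compute its weights. In this section hyper-parameters are rationals written in binary, conditioning events have positive probability, and reductions are polynomial-time Turing reductions. We use the Beta mean, $\mathbb P[x_i]=a_i/(a_i+b_i)$, and one published result.

**Fact 1** (Provan and Ball [7]) *Counting the independent sets of a bipartite graph is #P-hard.*

**Theorem 2** ([5], Theorem 2) *Let $\varphi$ be the lineage of a Boolean conjunctive query, and let $x_i$ occur in it. Computing $\mathbb P[x_i\mid\varphi]$ is #P-hard in general, and so is computing $\mathbb P[x_i\mid\overline\varphi]$. Both take polynomial time when $\varphi$ is read-once.*

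**Proof.** *Read-once formulas.* We have $\mathbb P[x_i\mid\varphi]=\mathbb P[x_i]\,\mathbb P[\varphi^+]/\mathbb P[\varphi]$. Both $\mathbb P[\varphi]$ and $\mathbb P[\varphi^+]$ can be evaluated bottom-up, since the operands of each connective are independent. The same applies to $\overline\varphi$, which is also read-once.

*A hard marginal.* This step is the usual reduction [1], adjusted because a B-PDB has no certain tuples. Let $G=(U,V,E)$ be a bipartite graph with $N$ vertices, at least one edge, and $I$ independent sets. Give hyper-parameters $(1,1)$ to tuples $R(u)$ and $T(v)$, for $u\in U$ and $v\in V$. Give $(2^{N+1}|E|,\,1)$ to $S(u,v)$, for $(u,v)\in E$.

Let $\varphi$ be the lineage of $\exists X\exists Y\,R(X)\wedge S(X,Y)\wedge T(Y)$, and put $z=\mathbb P[\varphi]$. Some $S$-tuple is missing with probability less than $2^{-N-1}$. When none is missing, $\varphi$ fails exactly when the present vertices form an independent set. So $I$ is the integer nearest to $2^N(1-z)$, and it suffices to recover $z$.

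*Positive answers.* For a new constant $o$, add tuples $y_1=R(o)$, $y_2=S(o,o)$ and $y_3=T(o)$, each with hyper-parameters $(1,1)$. The lineage becomes $\varphi\vee y_1y_2y_3$, and

$$r=\mathbb P[y_1\mid\varphi\vee y_1y_2y_3]=1-\frac{z/2}{(1+7z)/8},\qquad\text{so}\qquad z=\frac{1-r}{7r-3}.$$

*Negative answers.* Instead, conjoin $\exists Z\,W(Z)$ to the query, where $W$ is a new relation holding one tuple $y$ with hyper-parameters $(1,1)$. The lineage becomes $y\wedge\varphi$, and

$$r=\mathbb P[y\mid\overline{y\wedge\varphi}]=\frac{(1-z)/2}{1-z/2},\qquad\text{so}\qquad z=\frac{1-2r}{1-r}.$$

In each case a single conditional probability determines $z$. □

The reduction in [5] substitutes *true* for the variables one at a time and multiplies $n-1$ oracle answers. Ours makes one call, on the lineage of a fixed self-join-free query. With a slightly larger construction, any non-hierarchical query will do.

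**Proposition 2** *Fix a non-hierarchical, self-join-free Boolean conjunctive query, and let $\varphi$ denote its lineage over the input B-PDB. Computing $\mathbb P[x_i\mid\varphi]$ and computing $\mathbb P[x_i\mid\overline\varphi]$ are both #P-hard, each by a reduction with one oracle call.*

**Proof.** See Appendix B. □

## 5. RELATED WORK

Meneghetti, Kennedy and Gatterbauer [5, 6] introduced B-PDBs, and Theorems 1 and 2 are theirs. The mixture formula has older counterparts, which suggest two arguments shorter than the one in Appendix B of [5].

Smith and Makov [8] study Beta updates for an unknown mixing weight, and Hjort and Titterington [3, Section 4.6] display the exact two-component posterior. To obtain Theorem 1 this way, one first shows that $\mathbb P[\varphi\mid\theta_i]=\theta_if_1+(1-\theta_i)f_0$ for constants $f_1,f_0$. Bayes' rule and two ratios of Beta functions then give the weight $a_if_1/(a_if_1+b_if_0)$. A second use of Bayes' rule identifies this weight with $\mathbb P[x_i\mid\varphi]$. Our proof evaluates no weight, so these calculations disappear.

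Spiegelhalter and Lauritzen [9] give the Dirichlet-mixture posterior of a Bayesian network after one incomplete case; see also Heckerman [2, Section 6]. Theorem 1 is an instance of their formula, and theirs is the closest earlier work. The natural argument in that setting is the simplest earlier one we know. It splits on $x_i$, shows that $\theta_i$ and $\varphi$ are conditionally independent given $x_i$, and applies conjugacy. It must also set aside any value of $x_i$ that $\varphi$ excludes.

Our proof keeps the split on $x_i$. It replaces the two lemmas and the exceptional case by one unconditional identity, which it then evaluates at $A=[0,1]$. This is a smaller gain than the one over [5], since both arguments rest on the same independence and on the same shape of the Beta density. Recognizing a density up to a constant is itself a textbook device. The two arguments above are our own reconstructions, and we have not checked them against the derivations printed in [6, 8, 9].

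The encoding of bipartite graphs in non-hierarchical queries follows Dalvi and Suciu [1]. Adding a fresh variable to expose a count is a standard technique. We recall the extra vertex used in Appendix B from the hardness proof for Shapley values by Livshits et al. [4].

## 6. CONCLUSIONS

The posterior formula of a B-PDB follows from one observation. On each of the events $x_i\wedge\varphi$ and $\overline{x_i}\wedge\varphi$, the parameter $\theta_i$ has a Beta shape, and the mass of that shape is the probability of the event. The two masses carry all dependence on the query, and one normalized mass is already #P-hard to compute.

## APPENDIX

## A. NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $x_i$, $\theta_i$ | Presence of tuple $i$, and its latent parameter |
| $a_i$, $b_i$ | Hyper-parameters of $\theta_i$ |
| $\mathcal{B}e$, $\mathrm{Dir}$ | Beta and Dirichlet densities |
| $\mathbb P[\cdot]$, $p[\cdot]$ | Probability and density |
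| $\overline\varphi$ | Negation of $\varphi$ |
| $\varphi^+$ | $\varphi$ with $x_i$ set to true |
| $N$, $I$ | Numbers of vertices and of independent sets of $G$ |

## B. PROOFS

**Proof of Proposition 2.** Choose variables $X,Y$ and atoms over relations $R,S,T$ that contain, respectively, $X$ but not $Y$, both variables, and $Y$ but not $X$. Let $G=(U,V,E)$, $N$ and $I$ be as in Section 4. We may assume that $G$ has no isolated vertices, since each one just doubles $I$. Form $G'$ by adding to the side $U$ a new vertex $u_0$ adjacent to all of $V$.

For each edge $(u,v)$ of $G'$, insert every atom of the query, with $X=u$, $Y=v$, and all other variables set to a fixed constant $o$. The query has no self-joins, so any match sends those other variables to $o$. The $S$-atom forces $(X,Y)$ to be an edge. Hence the matches correspond exactly to the edges of $G'$.

The relations $R$ and $T$ together hold one tuple per vertex of $G'$. Give these tuples hyper-parameters $(1,1)$, and let $y$ be the tuple of $u_0$. Give each of the remaining $m$ tuples hyper-parameters $(2^{3N+6}m,\,1)$, and let $C$ be the event that all $m$ are present. By the union bound, $\delta=\mathbb P[\overline C]<2^{-3N-6}$.

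Given $C$, the $2^{N+1}$ vertex sets are equally likely, and $\varphi$ fails exactly on the independent ones. Of these, $2^{|U|}$ contain $u_0$ and $I$ do not. So, for $e\in\{\varphi,\overline\varphi\}$,

$$\mathbb P[y\mid e,C]=\frac{L}{L+K},\qquad (L,K)=\begin{cases}(2^{|U|},\ I)&\text{if } e=\overline\varphi,\\ (2^N-2^{|U|},\ 2^N-I)&\text{if } e=\varphi.\end{cases}$$

In both cases $L$ is known, $1\le L\le 2^N$, and $0\le K\le 2^N$. The candidates $L/(L+k)$, for $k=0,\dots,2^N$, decrease in steps of at least $2^{-2N-2}$. Moreover,

$$\big|\mathbb P[y\mid e]-\mathbb P[y\mid e,C]\big|\le\mathbb P[\overline C\mid e]\le\frac{\delta}{(1-\delta)\,2^{-N-1}}<2^{-2N-4}.$$

The candidate nearest to $\mathbb P[y\mid e]$ is therefore the one with $k=K$. Binary search finds it in polynomial time, and $K$ determines $I$. Fact 1 completes the proof. □
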